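# What is the Smallest Dictionary with Which 1-Norm Minimization Stably Recovers Block-Sparse Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every dictionary has a largest sparsity pattern that $\ell_1$-minimization can recover. We consider the corresponding design problem: given the pattern, how few rows can the dictionary have if recovery is to be stable? For signals supported on $k$ of $N$ blocks of length $b$, Gaussian dictionaries need on the order of $s\Lambda$ rows, where $s=kb$ and $\Lambda=\log(eN/k)$. Savings are usually obtained by building the blocks into the decoder. We show that they can be obtained from the dictionary alone. For plain $\ell_1$-minimization with a fixed stability constant, the least number of rows $m$ satisfies
$$s\Big(1+\frac{\sqrt{\Lambda}}{\log b}\Big)\ \lesssim\ m\ \lesssim\ s\Big(1+\frac{\Lambda\log\log b}{\log b}\Big).$$
In particular, $O(s)$ measurements suffice when $\log b\ge\Lambda\log\Lambda$, and they do not suffice when $\log b=o(\sqrt\Lambda)$. The dictionaries are built from incidence matrices of hypergraphs with many large induced matchings. The lower bound holds for all real matrices, and it also rules out $O(s)$ measurements for tree-sparse signals.

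## I. Introduction

Recovering all $s$-sparse vectors in $\mathbb R^n$ by $\ell_1$-minimization takes on the order of $s\log(en/s)$ linear measurements [2], [3]. Many signals have more structure than sparsity. In *block sparsity*, the $n=Nb$ coordinates are divided into $N$ blocks of length $b$, of which at most $k$ are active. In *tree sparsity*, the support lies in a rooted subtree of a binary tree.

Such structure is normally exploited through the decoder. Put $s=kb$ and $\Lambda=\log(eN/k)$. Mixed $\ell_2/\ell_1$-minimization [4] and model-based greedy methods [5] recover block-sparse signals from $O(s+k\Lambda)$ measurements. For error bounds in the $\ell_1$-norm, Indyk and Razenshteyn [6] showed that $O(s+s\Lambda/\log b)$ measurements suffice, with a decoder that searches through the admissible supports. An efficient model-based decoder for matrices of that kind appears in [7]. Plain $\ell_1$-minimization is known to benefit when some coordinates are more likely to be active than others, as in sparsity in levels [8]. Block sparsity offers no such advantage, because it treats all coordinates alike.

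Kaba, Zhao, Vidal, Robinson and Mallada [1] studied what $\ell_1$-minimization can do beyond regular sparsity. They showed that the supports it always recovers form a simplicial complex, the *maximum abstract simplicial complex (MASC)* of the dictionary. They also computed the MASC of a graph incidence matrix, which can contain sets much larger than the sparsity level of the matrix.

This suggests a question that we have not found in the literature: *can a dictionary with far fewer than $s\Lambda$ rows have all block-sparse supports in its MASC, with a fixed margin of stability?* Random dictionaries with exchangeable columns cannot (Rem. 1). Nevertheless, the answer is yes. Our contributions are as follows.

1. We observe that induced matchings are recoverable supports, and we construct incidence matrices with $O(b)$ rows that stably recover any one of $N$ long blocks (§III).

2. For all $k$ and $N$, we show that $O(s+s\Lambda\log\log b/\log b)$ rows suffice (§IV). This is $o(s\Lambda)$ whenever $b$ and $N/k$ both grow. It is within a factor $\log\log b$ of the bound in [6], although our decoder knows nothing about the blocks. For $\log b\ge\Lambda\log\Lambda$ it has the optimal order $s$.

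3. We prove that every dictionary needs $\Omega(s\sqrt\Lambda/\log b)$ rows (§V-B). Thus blocks of length $b\approx\Lambda$, which are long enough for the $O(s)$ guarantees of [4] and [5], are much too short for $\ell_1$-minimization.

4. We deduce that stable $\ell_1$-recovery of tree-sparse signals needs $s(\log(n/s))^{1/2-o(1)}$ rows (§V-C).

The construction in §III adapts the Ruzsa–Szemerédi graphs [10] of Fischer *et al.* [11] to hypergraphs. Rounds of hashing with geometrically decreasing sparsity are a standard device [12], and a related way of intersecting nullspaces is used in [13]. The lower bound combines Pisier's ellipsoids [14] with a pigeonhole argument of the type used in discrepancy theory [15].

## II. Preliminaries

### A. Notation

We follow the notation of [1]. Thus $\mathcal U_n=\{0,\dots,n-1\}$, the unit $\ell_1$-ball is $\mathbb B_1^n$, and $x_S$ is the restriction of $x$ to $S$. A *pattern* is a family of subsets of $\mathcal U_n$ that is closed under taking subsets. The pattern $\mathcal T_u$ consists of all sets with at most $u$ elements.

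For $1\le k\le N$, the pattern $\mathcal B(N,k,b)$ consists of the sets that meet at most $k$ of $N$ fixed disjoint blocks of length $b$. For this pattern we always write
$$n=Nb,\qquad s=kb,\qquad \Lambda=\log(eN/k)=\log(en/s).$$
Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change from line to line.

We use the Chernoff bound in the following form. If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\le\mu$, then
$$\mathbb P(Y\ge y)\le(e\mu/y)^y\qquad\text{for all }y>0.\tag{1}$$

### B. Stable Recovery Via $\ell_1$-Minimization

Given $\Phi\in\mathbb R^{m\times n}$ and the data $\Phi\bar x$, the decoder solves
$$\min_{\Phi x=\Phi\bar x}\|x\|_1.\tag{2}$$

**Definition 1 (Nullspace constant of a pattern).** Let
$$\operatorname{nsc}(\mathcal T,\Phi):=\max_{S\in\mathcal T}\ \max_{\eta\in\operatorname{Null}(\Phi)\cap\mathbb B_1^n}\|\eta_S\|_1.$$
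For $0<\varepsilon<\frac12$, let $m_\varepsilon(\mathcal T)$ be the least number of rows of a real matrix $\Phi$ with $\operatorname{nsc}(\mathcal T,\Phi)\le\varepsilon$.

By [1, Lem. 1], $\mathcal T$ is contained in the MASC of $\Phi$ exactly when $\operatorname{nsc}(\mathcal T,\Phi)<\frac12$. The distance from $\frac12$ measures stability, as the following standard fact shows (compare [2, Ch. 4]).

**Lemma 1.** *Let $0<\varepsilon<\frac12$. Then $\operatorname{nsc}(\mathcal T,\Phi)\le\varepsilon$ if and only if*
$$\|x-\bar x\|_1\le\frac{2}{1-2\varepsilon}\min_{S\in\mathcal T}\|\bar x_{S^c}\|_1\tag{3}$$
*whenever $\Phi x=\Phi\bar x$ and $\|x\|_1\le\|\bar x\|_1$. In that case every solution of (2) satisfies (3).*

*Proof.* [$\Rightarrow$] Let $\eta=x-\bar x$ and $S\in\mathcal T$. We have
$$\|\bar x\|_1\ge\|x\|_1\ge\|\bar x_S\|_1-\|\eta_S\|_1+\|\eta_{S^c}\|_1-\|\bar x_{S^c}\|_1.$$
Hence $(1-2\varepsilon)\|\eta\|_1\le\|\eta_{S^c}\|_1-\|\eta_S\|_1\le2\|\bar x_{S^c}\|_1$.

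[$\Leftarrow$] Let $S\in\mathcal T$, let $\eta\in\operatorname{Null}(\Phi)$ have norm one, and put $a=\|\eta_S\|_1$. Obtain $\bar x$ from $\eta$ by scaling down the entries outside $S$ until their norm is $\max\{\frac12-a,0\}$. Then $x=\bar x-\eta$ satisfies $\|x\|_1\le\frac12\le\|\bar x\|_1$, and (3) gives $a\le\varepsilon$. ∎

Three elementary facts will be used repeatedly. Stacking matrices intersects their nullspaces. Deleting columns, together with their indices in the pattern, cannot increase the nullspace constant. Finally, if $\operatorname{nsc}(\mathcal T,\Phi)<1$, then the columns indexed by any $S\in\mathcal T$ are linearly independent, so
$$m_\varepsilon(\mathcal B(N,k,b))\ge s.\tag{4}$$

Our benchmark is the bound for regular sparsity.

**Lemma 2.** *For real $1\le u\le n$, we have $m_\varepsilon(\mathcal T_u)\le C\varepsilon^{-2}u\log(en/u)$.*

*Proof.* By the Garnaev–Gluskin theorem [16], for each $1\le m\le n$ there is an $m\times n$ matrix whose null vectors satisfy $\|\eta\|_2\le C\sqrt{\log(en/m)/m}\,\|\eta\|_1$. Combine this with $\|\eta_S\|_1\le\sqrt u\,\|\eta\|_2$. If the required $m$ exceeds $n$, use the identity matrix. ∎

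**Remark 1.** Do Ba, Indyk, Price and Woodruff [9] proved the following. Suppose that a random matrix and a decoder achieve $\ell_1$-error at most $\kappa\min_{|S|\le s}\|\bar x_{S^c}\|_1$ with probability at least $\frac34$ for each fixed $\bar x$. Then the matrix has at least $c_\kappa s\log(n/s)$ rows.

Now let the law of $\Phi$ be invariant under column permutations, and let $\operatorname{nsc}(\mathcal B(N,k,b),\Phi)\le\varepsilon$ with probability at least $\frac34$. By symmetry and Lem. 1, the hypothesis of [9] holds with $\kappa=2/(1-2\varepsilon)$. For such dictionaries, including all those with i.i.d. columns, block structure therefore saves at most a constant factor.

## III. Recovering One Block with an Incidence Matrix

In this section we treat the case $k=1$, which supplies the main component of the general construction.

### A. Induced Matchings and the MASC

Let $\Phi$ be the incidence matrix of a simple graph. By [1, Cor. 1], a set of edges belongs to the MASC if and only if it contains less than half of every simple cycle.

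A matching is *induced* if no other edge joins two of its vertices. Along a simple cycle, each edge of an induced matching is followed by at least two edges outside it. An induced matching thus contains at most a third of every simple cycle, and it lies in the MASC whatever its size.

**Example 1.** The vertices of the Petersen graph are the two-element subsets of $\mathcal U_5$, and disjoint subsets are adjacent. Each edge leaves one element of $\mathcal U_5$ unused. Grouping the edges by this element gives five induced matchings of size three, so $\mathcal B(5,1,3)$ is contained in the MASC. Since the girth is five, $\mathcal T_3$ is not [1, Thm. 4].

The rows of $\Phi$ correspond to vertices. We therefore want many induced matchings, each covering a fixed fraction of the vertices. To make the nullspace constant arbitrarily small, we allow edges with $d$ vertices.

### B. Hypergraphs with Many Large Induced Matchings

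**Proposition 1.** *Let $d\ge2$ be an integer, let $r$ be a positive multiple of $4$, and put $M=\lceil e^{r/8}\rceil$. For every integer $\beta\ge(dr)^r$ there is a $0/1$ matrix $H$ with at most $22d^2\beta$ rows such that*
$$\operatorname{nsc}(\mathcal B(M,1,\beta),H)\le\frac1{d+1}.$$

*Proof.* Let $R_i$ denote the union of the supports of the columns in block $B_i$. We construct $H$ with two properties:

- (a) Every column has $d$ ones, and columns in the same block have disjoint supports.
- (b) Every column outside $B_i$ has at most one nonzero entry in the rows $R_i$.

These imply the claim. Indeed, let $H\eta=0$. Each row in $R_i$ bounds one entry of $\eta_{B_i}$ in absolute value by the sum of the absolute values of the other entries occurring in that row. Summing over $R_i$ gives $d\|\eta_{B_i}\|_1\le\|\eta_{B_i^c}\|_1$.

By Hoeffding's inequality, a Hamming ball of radius $r/4$ in $\{0,1\}^r$ has at most $2^re^{-r/8}$ points. A greedy choice therefore gives $w_1,\dots,w_M\in\{0,1\}^r$ with pairwise Hamming distances at least $r/4$. The linear functions $f_i(z):=\langle\mathbf 1-2w_i,z\rangle$ satisfy
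$$f_i(w_j-w_i)=\|w_j-w_i\|_1\in[r/4,\,r]\qquad(j\ne i).\tag{5}$$

Put $L=dr$ and $\beta_0=L^r/(4d)$, which is an integer. Divide the residues modulo $L$ into $4d$ intervals of $r/4$ consecutive residues. For each $i$, the pigeonhole principle gives a set $X_i\subseteq\mathcal U_L^r$ of size $\beta_0$ on which $f_i \bmod L$ takes values in a single interval.

Index the rows by $\mathcal U_d\times\mathcal U_{L+d}^r$. Their number is
$$dL^r(1+1/r)^r\le4ed^2\beta_0\le11d^2\beta_0.$$
For each $x\in X_i$, place in block $B_i$ the indicator vector of
$$\{(t,\,x+tw_i):t\in\mathcal U_d\}.$$
Property (a) is immediate.

To prove (b), suppose that the column of $x\in X_j$, with $j\ne i$, meets $R_i$ at two values $t<t'$. Then $x+t(w_j-w_i)$ and $x+t'(w_j-w_i)$ both lie in $X_i$. By (5), their values under $f_i$ differ by a number in $[r/4,\,L-r]$. However, two values of $f_i$ on $X_i$ differ by a number at distance less than $r/4$ from a multiple of $L$. This contradiction proves (b).

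Finally, since $\beta\ge\beta_0$, we may take $\lceil\beta/\beta_0\rceil\le2\beta/\beta_0$ copies of this matrix on disjoint sets of rows. Merge the blocks with the same index and delete surplus columns. Properties (a) and (b) are preserved. ∎

**Corollary 1.** *Let $N\ge2$, $r=4\lceil2\log N\rceil$ and $b\ge(2r)^r$. There is a simple graph with at most $88b$ vertices and with $Nb$ edges whose incidence matrix $\Phi$ satisfies $\operatorname{nsc}(\mathcal B(N,1,b),\Phi)\le\frac13$.*

*Proof.* Apply Prop. 1 with $d=2$, keep $N$ blocks, and negate the rows with $t=0$. The resulting graph is simple by (a) and (b). ∎

## IV. Recovering Any Number of Blocks

Using Prop. 1 directly for $k$ active blocks would require $d\approx k$, and hence about $k^2b$ rows. It would also require $b$ to be large in terms of $N$.

To remove both restrictions, we cut the blocks into pieces and hash the pieces into many copies of $H$. Cutting increases the number of active pieces, but it does not increase the number of maximal supports. This makes a union bound possible.

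### A. One Round of Hashing

Suppose that the coordinates are divided into $p$ pieces of length $\beta$. We write $\eta_i\in\mathbb R^\beta$ for the $i$th piece of $\eta$, and $\|\eta_A\|_1=\sum_{i\in A}\|\eta_i\|_1$ for $A\subseteq\mathcal U_p$. The next lemma bounds the mass on a set of pieces in terms of the mass on a much smaller set.

**Lemma 3.** *Let $d,r,\beta$ be as in Prop. 1, and let $1\le K\le p$ be real. Let $\mathcal A$ be a family of at most $F$ subsets of $\mathcal U_p$, each of size at most $K$. Suppose that $\lambda$ satisfies*
$$\lambda\ge\log(64ep/K)\qquad\text{and}\qquad\lambda K\ge16r\log(3F).\tag{6}$$
*Then there is a matrix $\Psi$ with at most $Cd^4K\beta(1+\lambda/r)$ rows and the following property. For every $A\in\mathcal A$ there is $A'\subseteq\mathcal U_p$ with $|A'|\le K/32$ such that*
$$\|\eta_A\|_1\le\frac2d\|\eta\|_1+\|\eta_{A'}\|_1\qquad\text{for all }\eta\in\operatorname{Null}(\Psi).\tag{7}$$

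*Proof.* Take $H$ and $M$ from Prop. 1, and put
$$T=\lceil16d\lambda/r\rceil,\qquad G=\lceil1000dK\rceil.$$
For each $t\in\mathcal U_T$ and each piece $i$, choose a *bucket* $g_t(i)\in\mathcal U_G$ and a *label* $a_t(i)\in\mathcal U_M$, all independently and uniformly. For each $t$ and $g$, let $z^{t,g}\in(\mathbb R^\beta)^M$ be the vector whose block with index $a$ is
$$z^{t,g}_a=\sum_{i:\ g_t(i)=g,\ a_t(i)=a}\eta_i.$$
Define $\Psi\eta$ to be the list of all the vectors $Hz^{t,g}$. Then $\Psi$ has at most $22d^2\beta TG$ rows, which is within the stated bound.

Fix $A\in\mathcal A$. Let $E_t$ consist of

- the pieces in $A$ that share their $t$th bucket with another piece of $A$, and
- the pieces outside $A$ that share both their $t$th bucket and their $t$th label with a piece of $A$.

Let $A'$ be the set of pieces that lie in $E_t$ for more than $T/d$ values of $t$.

We first prove (7). Let $\Psi\eta=0$, let $i\in A\setminus E_t$, and put $g=g_t(i)$. Every other piece with the same bucket and label as $i$ lies in $E_t\setminus A$. Since $Hz^{t,g}=0$, Prop. 1 gives
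$$\|\eta_i\|_1\le\frac1d\sum_{j:\,g_t(j)=g}\|\eta_j\|_1+\sum_{j\in E_t\setminus A:\ g_t(j)=g}\|\eta_j\|_1.$$
The pieces of $A\setminus E_t$ occupy distinct buckets. Summing over them and adding $\|\eta_{A\cap E_t}\|_1$ to both sides yields
$$\|\eta_A\|_1\le\tfrac1d\|\eta\|_1+\|\eta_{E_t}\|_1.$$
The average of $\|\eta_{E_t}\|_1$ over $t$ is at most $\|\eta_{A'}\|_1+\frac1d\|\eta\|_1$. This proves (7).

We next bound $|A'\cap A|$. Let $Y$ count the pairs $(t,i)$ with $i\in A$ such that $g_t(i)=g_t(j)$ for some $j\in A$ with $j<i$. Then
$$\frac Td\,|A'\cap A|\le\sum_t|E_t\cap A|\le2Y.$$
When the buckets are revealed in order, each of these at most $TK$ events has conditional probability at most $K/G$. So $Y$ is stochastically dominated by a binomial variable with mean at most $TK/(1000d)$. Apply (1) with $y=TK/(128d)$. Since $128e^2<1000$, we obtain
$$\mathbb P(|A'\cap A|>K/64)\le e^{-y}\le e^{-\lambda K/(8r)}.$$

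Finally, we bound $|A'\setminus A|$. Condition on the buckets and labels of the pieces in $A$. The events $\{i\in E_t\}$, for $i\notin A$ and $t\in\mathcal U_T$, are then independent, and each has probability at most $K/(GM)\le1/(1000dM)$. By (1), each $i\notin A$ belongs to $A'$ with probability at most $M^{-T/d}\le e^{-2\lambda}$, independently of the others. A second application of (1), together with (6), gives
$$\mathbb P(|A'\setminus A|>K/64)\le\big(64ep\,e^{-2\lambda}/K\big)^{K/64}\le e^{-\lambda K/64}.$$

Since $r\ge4$, both failure probabilities are at most $e^{-\lambda K/(16r)}\le1/(3F)$. Thus, with probability at least $\frac13$, we have $|A'|\le K/32$ for all $A\in\mathcal A$. ∎

### B. The Upper Bound

Once $\Psi$ is fixed, $A'$ depends only on $A$. The sets $A'$ again form a family with at most $F$ members, so Lem. 3 can be iterated. This gives our first main result.

**Theorem 1.** *For all $1\le k\le N$, $b\ge16$ and $0<\varepsilon<\frac12$,*
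$$m_\varepsilon(\mathcal B(N,k,b))\le C\varepsilon^{-4}\,s\Big(1+\frac{\Lambda\log\log b}{\log b}\Big).$$

*Proof.* We may enlarge $b$ to the next perfect square and delete the extra columns afterwards. This increases the right-hand side by at most a factor of two. So let $b=\beta^2$, and put $\ell=\log b$.

Lem. 2 gives the bound $C\varepsilon^{-2}s\Lambda$, which proves the theorem if $b$ is below an absolute constant or if $\varepsilon\le1/\ell$. We therefore assume that $b$ is large and that $1/\varepsilon<\ell$.

Cut each block into $\beta$ pieces of length $\beta$, so that $p=N\beta$. Let $\mathcal A_0$ be the family of unions of $k$ blocks, regarded as sets of pieces. It has $F=\binom Nk\le e^{k\Lambda}$ members. Define
$$r=4\Big\lfloor\frac{\ell}{24\log\ell}\Big\rfloor,\qquad J=\lceil\log_{32}\ell\rceil,$$
$$K_j=32^{-j}k\beta,\qquad d_j=2^j\lceil8/\varepsilon\rceil,\qquad\lambda_j=\Lambda+5(j+1).$$

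We check the hypotheses of Lem. 3 for $0\le j<J$, using $32^j<\ell$. For large $b$ we have $4\le r\le\ell$ and $d_j\le9\ell^{6/5}\le\ell^2$. Hence
$$(d_jr)^r\le\ell^{3r}\le e^{\ell/2}=\beta.$$
Moreover, $p\ge K_j\ge k\beta/\ell\ge1$, and
$$\log(64ep/K_j)=\Lambda+\log64+j\log32\le\lambda_j.$$
Since $\beta\ge48\ell^2$ for large $b$, we also have
$$\lambda_jK_j\ge k\Lambda\beta/\ell\ge48\ell k\Lambda\ge16r\log(3F).$$

Apply Lem. 3 successively for $j=0,\dots,J-1$, with family $\mathcal A_j$ and parameters $d_j,K_j,\lambda_j$. This produces matrices $\Psi_j$ and families $\mathcal A_{j+1}=\{A':A\in\mathcal A_j\}$. Each member of $\mathcal A_J$ covers at most $K_J\beta\le s/\ell$ coordinates. By Lem. 2, there is a matrix $\Psi_J$ with $\operatorname{nsc}(\mathcal T_{s/\ell},\Psi_J)\le\varepsilon/2$ whose number of rows is at most
$$C\varepsilon^{-2}\frac s\ell(\Lambda+\log\ell)\le C\varepsilon^{-2}s\Big(1+\frac\Lambda\ell\Big).$$

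Let $\Phi$ be obtained by stacking $\Psi_0,\dots,\Psi_J$. For $\eta\in\operatorname{Null}(\Phi)$ and $A\in\mathcal A_0$, repeated use of (7) gives
$$\|\eta_A\|_1\le\Big(\sum_{j<J}\frac2{d_j}+\frac\varepsilon2\Big)\|\eta\|_1\le\varepsilon\|\eta\|_1.$$
The total number of rows in $\Psi_0,\dots,\Psi_{J-1}$ is at most
$$C\varepsilon^{-4}s\sum_{j\ge0}\frac{16^j}{32^j}\Big(1+\frac{\Lambda+5(j+1)}r\Big)\le C\varepsilon^{-4}s\Big(1+\frac\Lambda r\Big).$$
The result follows because $r\ge c\ell/\log\ell$. ∎

For long blocks, the logarithmic factor disappears.

**Corollary 2.** *If $b\ge16$ and $\log b\ge\Lambda\log\Lambda$, then*
$$s\le m_{1/4}(\mathcal B(N,k,b))\le Cs.$$
*Thus there is a dictionary with $O(s)$ rows whose MASC contains $\mathcal B(N,k,b)$, and for which every solution $x$ of (2), for every $\bar x\in\mathbb R^n$, satisfies*
$$\|x-\bar x\|_1\le4\min_{S\in\mathcal B(N,k,b)}\|\bar x_{S^c}\|_1.$$

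*Proof.* The function $(\log\ell)/\ell$ is at most one and decreases for $\ell\ge e$. Hence $\Lambda\log\log b/\log b$ is at most $3$ if $\Lambda\le3$, and at most $\log(\Lambda\log\Lambda)/\log\Lambda\le2$ otherwise. Now use Thm. 1, (4) and Lem. 1. ∎

**Remark 2.** The active coordinates need not be aligned with a fixed grid. A union of $k$ intervals with total length at most $kb$ meets at most $3k$ blocks of $b$ consecutive coordinates. So Thm. 1 also applies to signals made of $k$ bursts with arbitrary positions and lengths.

## V. Lower Bounds for Arbitrary Dictionaries

We now show that long blocks are necessary in Cor. 2. The argument uses the geometry of the polytope $\Phi(\mathbb B_1^n)$ and makes no assumption on the entries of $\Phi$.

### A. Review of Covering and Concentration

The first tool is Pisier's theorem, with his bounds on entropy numbers written as coverings.

**Lemma 4 ([14, Thm. 7.13 and Cor. 7.15]).** *There is an absolute constant $C_0$ with the following property. For every origin-symmetric convex body $P\subset\mathbb R^m$ and every $\frac12<\alpha\le1$, there is an origin-centered ellipsoid $\mathcal E$ such that, for all $h>0$ and*
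$$\tau(h):=C_0(\alpha-\tfrac12)^{-1/2}(m/h)^\alpha,$$
*$P$ is covered by at most $e^h$ translates of $\tau(h)\mathcal E$, and $\mathcal E$ is covered by at most $e^h$ translates of $\tau(h)P$.*

The second tool says that a large subset of the cube contains a nearly antipodal pair.

**Lemma 5.** *Let $0<\delta<1$. If $\mathcal X\subseteq\{\pm1\}^s$ has density greater than $e^{-\delta^2s/2}$, then two of its points differ in at least $(1-\delta)s$ coordinates.*

*Proof.* Suppose not, and let $f$ be the Hamming distance to $\mathcal X$. Then $f=0$ on $\mathcal X$ and $f>\delta s$ on $-\mathcal X$. On one of these two sets, $f$ deviates from its mean by at least $\delta s/2$ in a fixed direction. By the bounded differences inequality [17], a one-sided deviation of size $y$ has probability at most $e^{-2y^2/s}$. This contradicts the assumption on the density. ∎

### B. The Lower Bound for Block Sparsity

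To prove our second main result, we use both coverings in Lem. 4. The first lets us imitate each slice of a block-sparse signal on other blocks, with an error that is small in a Euclidean norm. The errors of the $b$ slices then add up like $\sqrt b$. The second covering turns this gain into a null vector.

**Theorem 2.** *For all $1\le k\le N$, $b\ge1$ and $0<\varepsilon<\frac12$,*
$$m_\varepsilon(\mathcal B(N,k,b))\ge c\,(1-2\varepsilon)^{5/2}\,\frac{s\sqrt\Lambda}{\log(eb)}.$$

*Proof.* Put $\delta=(1-2\varepsilon)/4$ and $M=\lfloor N/k\rfloor$, and note that $\Lambda\le2+\log M$. If $M^{\delta/2}\le4b$, then $\Lambda\le5\delta^{-1}\log(eb)$, and the claim follows from (4). We therefore assume that
$$M^{\delta/2}>4b.\tag{8}$$
In particular, $\Lambda\le2\log M$.

Let $\operatorname{nsc}(\mathcal B(N,k,b),\Phi)\le\varepsilon$. Keep only $kM$ blocks, and discard dependent rows so that $\Phi$ has full row rank $m$. Let $P$ be the image of the unit $\ell_1$-ball under $\Phi$. Apply Lem. 4 with
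$$\alpha=\frac12+\frac1{2\log(eb)},$$
and let $|\cdot|$ be the Euclidean norm with unit ball $\mathcal E$. Define
$$h_1=\tfrac12\delta k\log M,\qquad h_2=\tfrac14\delta^2s,\qquad\tau_1=\tau(h_1),\qquad\tau_2=\tau(h_2).$$

Index the coordinates by $(g,i,j)\in\mathcal U_k\times\mathcal U_M\times\mathcal U_b$, where $(g,i)$ names the block. For $I\in\mathcal U_M^k$, $j\in\mathcal U_b$ and $x\in\{\pm1\}^k$, put
$$u_j(I,x):=\sum_{g\in\mathcal U_k}x_g\,e_{(g,I_g,j)},$$
where the $e_{(g,i,j)}$ are the standard basis vectors.

*Step 1: choice of the support.* Cover $P$ by at most $e^{h_1}$ translates of $\tau_1\mathcal E$. For fixed $(j,x)$, color each $I$ by one translate that contains $\Phi u_j(I,x)/k$. Call $I$ *bad* for $(j,x)$ if every $I'$ of the same color agrees with $I$ in more than $\delta k$ positions.

A color class containing a bad element has at most $2^kM^{(1-\delta)k}$ members. By (8), the number of $I$ that are bad for some $(j,x)$ is therefore at most
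$$b2^k\cdot e^{h_1}\cdot2^kM^{(1-\delta)k}=b4^kM^{-\delta k/2}M^k<M^k.$$
Fix an $I$ that is never bad, and let $S$ be the union of the $k$ blocks $(g,I_g)$. For each $(j,x)$, choose $I^{j,x}$ that agrees with $I$ in at most $\delta k$ positions and satisfies
$$|\Phi u_j(I,x)-\Phi u_j(I^{j,x},x)|\le2k\tau_1.\tag{9}$$
Since $u_j$ is odd in $x$, we may take $I^{j,-x}=I^{j,x}$.

*Step 2: choice of the signs.* For $X=(x^0,\dots,x^{b-1})\in(\{\pm1\}^k)^b=\{\pm1\}^s$, define
$$u(X)=\sum_ju_j(I,x^j),\qquad v(X)=\sum_ju_j(I^{j,x^j},x^j),\qquad\zeta(X)=u(X)-v(X).$$
The vector $u(X)$ equals $X$ on $S$ and vanishes elsewhere. The vector $v(X)$ satisfies
$$\|v(X)\|_1=s,\qquad\|v(X)_S\|_1\le\delta s.\tag{10}$$

Let $X$ be uniformly random. Then $\Phi\zeta(X)$ is a sum of $b$ independent symmetric vectors, each bounded as in (9). Hence $\mathbb E|\Phi\zeta(X)|^2\le4k^2\tau_1^2b$. By Markov's inequality, at least three quarters of all $X$ satisfy
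$$|\Phi\zeta(X)|\le R:=4k\tau_1\sqrt b.$$

Cover $R\mathcal E$ by at most $\lfloor e^{h_2}\rfloor$ translates of $R\tau_2P$. One translate contains $\Phi\zeta(X)$ for all $X$ in a set $\mathcal X$ of density at least $3/(4\lfloor e^{h_2}\rfloor)$. If $e^{h_2}<2$, this density is at least $\frac34$, so $\mathcal X$ contains an antipodal pair. Otherwise the density exceeds $e^{-2h_2}$, and Lem. 5 applies. In both cases there are $X,X'\in\mathcal X$ that differ in at least $(1-\delta)s$ coordinates.

*Step 3: a null vector.* We have $\Phi(\zeta(X)-\zeta(X'))\in2R\tau_2P$. So there is $w$ with $\|w\|_1\le2R\tau_2$ such that
$$\eta:=\zeta(X)-\zeta(X')-w\in\operatorname{Null}(\Phi).$$
By (10) and the choice of $X$ and $X'$,
$$\|\eta_S\|_1\ge(2-4\delta)s-\|w\|_1,\qquad\|\eta\|_1\le4s+\|w\|_1.$$
Since $\|\eta_S\|_1\le\varepsilon\|\eta\|_1$ and $2-4\varepsilon=8\delta$, it follows that $4\delta s\le\frac32\|w\|_1\le3R\tau_2$. Equivalently,
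$$\tau_1\tau_2\ge\delta\sqrt b/3.\tag{11}$$

Put $Q=m^2/(h_1h_2)$, so that $\tau_1\tau_2=2C_0^2\log(eb)\,Q^\alpha$. If $Q\le b$, then $Q^\alpha\le\sqrt{eQ}$ by the choice of $\alpha$, and (11) gives $\sqrt Q\ge c\delta\sqrt b/\log(eb)$. The same inequality is trivial if $Q>b$. Therefore
$$m=\sqrt{Qh_1h_2}\ge c\,\delta^{5/2}\,\frac{s\sqrt{\log M}}{\log(eb)}.$$
Since $\Lambda\le2\log M$, the proof is complete. ∎

### C. Application to Tree Sparsity

Identify the coordinates with the nodes of a complete binary tree of depth $D$, so that $n=2^{D+1}-1$. Let $\mathcal R_s$ consist of the subsets of rooted subtrees with at most $s$ nodes. A model-based decoder recovers this pattern from $O(s)$ measurements [5]. However, the pattern contains many disjoint paths, and these behave like short blocks.

**Corollary 3.** *Let $\lambda=\log_2(n/s)$, and suppose that $8\le\lambda\le s/2$. Then, for $0<\varepsilon<\frac12$,*
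$$m_\varepsilon(\mathcal R_s)\ge c\,(1-2\varepsilon)^{5/2}\,\frac{s\sqrt\lambda}{\log\lambda}.$$

*Proof.* Put $b=\lfloor\lambda/2\rfloor$, $k=\lfloor s/(2\lambda)\rfloor$ and $N=2^{D+1-b}$. Then $k\ge s/(4\lambda)$, $kb\ge s/16$ and $N/k\ge2^{\lambda/2}$.

From each of the $N$ nodes at depth $D+1-b$, choose one path down to a leaf. These paths are disjoint and have $b$ nodes each. Any $k$ of them lie in a union of $k$ root-to-leaf paths, whose size is at most
$$\sum_{l=0}^D\min\{2^l,k\}\le k\big(3+\log_2(n/k)\big)\le k(5+\lambda+\log_2\lambda)\le2k\lambda\le s.$$
Deleting all columns outside the chosen paths shows that $m_\varepsilon(\mathcal R_s)\ge m_\varepsilon(\mathcal B(N,k,b))$. Now apply Thm. 2. ∎

## VI. Conclusion

We asked how small a dictionary can be if its MASC is to contain all block-sparse supports with a fixed margin of stability. Incidence matrices with large induced matchings let plain $\ell_1$-minimization improve on the bound for regular sparsity whenever the block length and $N/k$ both grow. For long blocks they reach the optimal order of $s$ measurements. A covering argument shows that no dictionary reaches this order for short blocks or for trees.

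Our bounds do not match for intermediate block lengths. They place the value of $\log b$ at which $O(s)$ measurements become possible between the orders $\sqrt\Lambda$ and $\Lambda\log\Lambda$. A natural candidate for the true number of rows is $s(1+\Lambda/\log b)$, which is the exact order for the block restricted isometry property in the $\ell_1$-norm when $k\ge2$ [6]. We have not proved either inequality at that order. Our lower bounds also require a margin, and they do not address exact recovery alone.
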